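# A Scoring Rule with Easy Coalitional Manipulation and NP-Complete Distance Restricted Strong Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Distance Restricted Strong Manipulation* (DRSM), a coalition knows each of the other votes up to a given Kendall-Tau distance and must make its preferred alternative win in every profile consistent with this knowledge. Anand and Dey asked whether DRSM is polynomial-time solvable for every scoring rule whose classical coalitional manipulation problem is. We show that the answer is no, unless P = NP, when the number of manipulators is part of the input. We construct a scoring rule for which classical manipulation is in P and DRSM is NP-complete. Hardness holds when every vote is known up to one adjacent swap, and also when all votes but one are known exactly. The rule is not pure, and its coefficients are exponentially large, with polynomially many bits. We also show that DRSM for any scoring rule reduces to classical manipulation once one coefficient is added at the top of the score vector. In particular, DRSM is in P for every scoring rule with a bounded number of distinct coefficients.

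| Scoring rule | Manipulation | DRSM |
|---|---|---|
| $k$-approval | P | P [AD19] |
| Bounded number of distinct coefficients | P [HS16] | **P** [Corollary 2] |
| Medal rule | **P** [Theorem 1] | **NP-complete**, even with $\delta=1$ for each vote, or with one uncertain vote [Theorem 2] |
| Medal rule with its top coefficient repeated | **NP-complete** [Corollary 2] | **NP-complete** [Corollary 2] |

*Table 1: Summary of results when the number of manipulators is part of the input. Bold entries are shown here.*

## 1 Introduction

A coalition that wants to manipulate an election rarely knows exactly how everybody else will vote. Anand and Dey [AD19] model this by giving the coalition a believed preference and a radius for every other voter. The true preference is at most that many adjacent swaps away from the believed one. Their DRSM problem asks for coalition votes that make a distinguished alternative $c$ win whatever the true preferences are. They solve it in polynomial time for every scoring rule when there is one manipulator, and for $k$-approval with any number of manipulators.

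**Motivation:** Anand and Dey close their paper by asking whether tractability of coalitional manipulation for a scoring rule always carries over to DRSM. There is a good reason to expect that it does. Under a scoring rule, the worst case can be computed separately for each rival of $c$. What remains is a limit on the number of points that the coalition may give to each rival, just as in the classical problem.

However, different rivals have different worst cases, so these limits need not come from any single profile. The limits that do come from a single profile obey a congruence modulo the number of alternatives. We show that this congruence can decide whether the problem is easy or hard.

### 1.1 Contribution

Our example, the *medal rule*, compares alternatives by first places, then by second places, and then by their other appearances in the top two thirds of the votes. Remaining ties go to the alternative with the fewest last places, then the fewest second-to-last places, and so on. We realize it as an ordinary scoring rule with integer coefficients. We prove the following.

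- Classical manipulation of the medal rule is in P for any number of manipulators (Theorem 1).
- DRSM for the medal rule is NP-complete when the number of manipulators is part of the input. This holds if all radii are 1, and also if only one radius is nonzero (Theorem 2). Strong manipulation with partial votes is NP-hard for the same rule, even with a single partial vote (Corollary 1).
- For every scoring rule, DRSM reduces to classical manipulation with one more alternative, one more coefficient at the top, and the same number of manipulators (Theorem 3). This gives a positive answer to the question for two large classes of rules (Corollary 2).

### 1.2 Related Work

Bartholdi et al. [BTT89] gave a greedy algorithm for one manipulator that covers all scoring rules. For coalitions, Xia et al. [XCP10] related manipulation to scheduling and constructed a scoring rule for which it is NP-hard. Betzler et al. [BNW11] and Davies et al. [DKNW11] proved hardness for Borda. We follow these works in treating the coalition's task as a distribution of positions among the rivals. Hemaspaandra and Schnoor [HS16] proved tractability for all scoring rules with a bounded number of distinct coefficients. The medal rule has linearly many.

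The closest work is [AD19], together with the study of strong manipulation under partial votes by Dey et al. [DMN18]. Both papers show that uncertainty makes strong manipulation of the Copeland rule hard. For scoring rules, the hardness of strong manipulation that they record is inherited from the classical problem.

Breaking the ties of one scoring rule by another goes back to Smith [Smi73] and Young [You75]. The top of our rule is that of the Olympic medal count, and its bottom is that of the threshold rule; see Kondratev et al. [KIN19] for both. Lemma 2 is in the spirit of greedy algorithms for divisible item sizes [CGJ87]. Theorem 3 adapts the known technique of realizing prescribed scores with the help of a dummy alternative [BRR11, DKNW11].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbb N=\{0,1,\dots\}$. There are $m$ alternatives, $n$ non-manipulators, and $\ell$ manipulators, with $\ell$ given in unary. The alternatives other than $c$ are its *rivals*. The position of $a$ in a preference $\succ$ is $\operatorname{rank}(\succ,a)$. The Kendall-Tau distance $d_{KT}$ between two preferences is the least number of adjacent swaps that turns one into the other.

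**Scoring rules:** A scoring rule specifies, for each $m$, nonnegative integers $\alpha_1\ge\dots\ge\alpha_m$. We always assume that they can be computed in time polynomial in $m$. An alternative earns $\alpha_p$ points from each vote that has it in position $p$, and the alternatives with the most points win. A rule is *pure* if each score vector arises from the previous one by inserting a coefficient. As in [AD19], we do not require purity.

**Definition 1 (DRSM [AD19]).** The input consists of preferences $\succ_1,\dots,\succ_n$, radii $\delta_1,\dots,\delta_n\in\mathbb N$, an alternative $c$, and a number $\ell\ge1$. The question is whether there are $\ell$ votes that make $c$ a winner when added to any profile $(\succ'_i)_{i\in[n]}$ with $d_{KT}(\succ_i,\succ'_i)\le\delta_i$ for all $i$. The case in which all radii are 0 is the Manipulation problem.

We use König's theorem [Kön16] in the following form. A square matrix over $\mathbb N$ whose rows and columns all sum to $k$ is a sum of $k$ permutation matrices. These can be found in time polynomial in $k$ and the dimension. So a profile can be specified by how often each alternative takes each position.

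We may assume that all manipulators rank $c$ first. They then have $\ell$ copies of each position $2,\dots,m$, which we call *places*. By König's theorem, they may distribute the places in any way that gives each rival exactly $\ell$ of them. The *allowance* of a rival $a$ is

$$\lambda_a=\ell\alpha_1+\sum_{i=1}^n\ \min_{\succ\,:\ d_{KT}(\succ_i,\succ)\le\delta_i}\big(\alpha_{\operatorname{rank}(\succ,c)}-\alpha_{\operatorname{rank}(\succ,a)}\big).\tag{1}$$

Since the votes are perturbed independently, we have the following.

**Observation 1.** A distribution of the places is successful if and only if every rival $a$ receives at most $\lambda_a$ points from it.

Each minimum in (1) is attained by shifting $c$ right by $j$ positions and then $a$ left by $\delta_i-j$ positions, for some $j$, where shifts stop at the ends of the vote [AD19, proof of Theorem 1]. Hence the allowances are computable in polynomial time, and DRSM is in NP for every scoring rule.

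**The medal rule:** For $m<6$ we use plurality. For $m\ge6$, let $d=\lfloor m/3\rfloor$. Positions $3,\dots,m-d$ are *middle* positions, and the last $d$ positions are *low*. For $j\in[d]$, position $m+1-j$ is called *level* $j$, so level 1 is the last position. Let $K=2^{m^3}$. The score vector is

$$\big(K^{d+2},\ K^{d+1},\ \underbrace{K^d,\dots,K^d}_{m-d-2},\ -1,\ -K,\ \dots,\ -K^{d-1}\big),$$

with $K^{d-1}$ added to every entry to make it nonnegative. Each coefficient has $O(m^4)$ bits.

Let $f_1,\dots,f_d$ be the unit vectors of $\mathbb Z^d$. We give position $p$ a *weight* $w_p\in\mathbb Z^{3+d}$:

| Position | first | second | middle | level $j$ |
|---|---|---|---|---|
| Weight | $(1,0,0;\mathbf 0)$ | $(0,1,0;\mathbf 0)$ | $(0,0,1;\mathbf 0)$ | $(0,0,0;-f_j)$ |

Suppose that $n+\ell<K$. The total weights of two alternatives then differ by at most $K-1$ in each coordinate. Since $(K-1)\sum_{i<j}K^i<K^j$, comparing scores is the same as comparing total weights lexicographically. The lexicographic order is invariant under translation, so Observation 1 holds with weights in place of scores and lexicographic minima in (1).

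In this form we write $\lambda_a=(p_a,t_a,b_a;-g_a)$ with $g_a\in\mathbb Z^d$. Suppose that $a$ receives $\sigma_a$ second places, $\tau_a$ middle places, and a *bundle* $y_a\in\mathbb N^d$ of low places, counted by level. The condition for success is

$$(0,\sigma_a,\tau_a;-y_a)\le_{\rm lex}(p_a,t_a,b_a;-g_a)\quad\text{for every rival }a.\tag{2}$$

We write $|y|$ for the number of places in a bundle $y$. Bundles are *disjoint* if together they use at most $\ell$ places of each level.

## 3 Results

### 3.1 Results for Manipulation

Our algorithm first assigns the second places and then all the others. We begin with the latter step, which works for arbitrary allowances. The first lemma shows that a bound on the size of a bundle can be absorbed into a lexicographic demand.

**Lemma 1.** Given $g\in\mathbb Z^d$ and $q\in\mathbb N$, one can compute in polynomial time a $G\in\mathbb N^d\cup\{\infty\}$ with the following property. A bundle $y$ contains a bundle $y'$ with $|y'|\le q$ and $y'\ge_{\rm lex}g$ if and only if $y\ge_{\rm lex}G$. Here $\infty$ exceeds every bundle.

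*Proof:* Let $G$ be the lexicographically least bundle with $|G|\le q$ and $G\ge_{\rm lex}g$, or $\infty$ if there is none. Every bundle that is at least $g$ contains a bundle equal to $g$ or to one of

$$(g_1,\dots,g_{j-1},\max(g_j+1,0),0,\dots,0),\qquad j\in[d].$$

All these vectors are at least $g$, so we find $G$ by inspecting them.

If $y$ contains a suitable $y'$, then $y\ge_{\rm lex}y'\ge_{\rm lex}G$. Conversely, let $y\ge_{\rm lex}G$. If $y$ contains $G$, we take $y'=G$. Otherwise, let $j$ be the first level at which they differ. Then $y_j>G_j$, and $G$ has a nonzero entry after level $j$. The bundle $y'=(G_1,\dots,G_{j-1},G_j+1,0,\dots,0)$ is contained in $y$, exceeds $G$, and has at most $|G|$ places. ∎

**Lemma 2.** Given $G_1,\dots,G_k\in\mathbb N^d$, one can decide in polynomial time whether there are disjoint bundles $y_1,\dots,y_k$ with $y_i\ge_{\rm lex}G_i$ for all $i$.

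*Proof:* Let $\gamma=\ell-\sum_iG_{i,1}$, and reject if $\gamma<0$. Otherwise, any set of at most $\gamma$ indices can be *exempted* by giving each of them $G_{i,1}+1$ places of level 1, and no larger set can. Exempted indices need nothing more. Every other index must meet the tail $(G_{i,2},\dots,G_{i,d})$ of its demand from the remaining levels.

Exempting more indices does no harm. Suppose that $i$ is exempted, $i'$ is not, and the tail of $i'$ is lexicographically at least that of $i$. Then we can exempt $i'$ instead and pass its places on the remaining levels to $i$. So we may exempt the $\min(\gamma,k)$ indices with the largest tails and repeat on the next level with the others. We accept if no level causes rejection. ∎

**Lemma 3.** Given any allowances and numbers $\sigma_a\in\mathbb N$ with sum $\ell$, one can decide in polynomial time whether the middle and low places can be distributed so that (2) holds.

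*Proof:* Reject if $(0,\sigma_a)>_{\rm lex}(p_a,t_a)$ for some $a$. Let $k_a=\ell-\sigma_a$. Put $q_a=-1$ if $(0,\sigma_a)<_{\rm lex}(p_a,t_a)$, and $q_a=k_a-b_a$ otherwise. Since $\tau_a=k_a-|y_a|$, the task is to divide the low places into bundles satisfying

$$|y_a|\le k_a\quad\text{and}\quad(|y_a|,y_a)\ge_{\rm lex}(q_a,g_a).\tag{3}$$

The middle places then fill the remaining room exactly.

It suffices to find disjoint bundles satisfying (3). Indeed, $\sum_ak_a=(m-2)\ell\ge d\ell$, so there is room for any unused low places, and adding them preserves the second condition in (3). We may therefore restrict attention to the set $B$ of rivals with $q_a\ge0$. Reject if some $q_a$ exceeds $k_a$, or if $\gamma=d\ell-\sum_{a\in B}q_a$ is negative.

Call $a\in B$ *eligible* if $q_a<k_a$. Let $G_a$ be obtained from $(g_a,q_a)$ by Lemma 1. We claim that (3) is solvable if and only if there are a set $F$ of at most $\gamma$ eligible rivals and disjoint bundles $y_a\ge_{\rm lex}G_a$ for $a\in B\setminus F$.

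In one direction, take $F=\{a\in B:|y_a|>q_a\}$. In the other, use Lemma 1 to shrink each bundle to at most $q_a$ places while keeping it at least $g_a$. Then add unused low places until each $a\in B\setminus F$ has $q_a$ of them and each $a\in F$ has $q_a+1$. This is possible because $|F|\le\gamma$, and the result satisfies (3).

By the exchange used in Lemma 2, we may take $F$ to be as large as permitted and to consist of the eligible rivals with the largest $G_a$. We reject if $G_a=\infty$ for some $a\in B\setminus F$. Otherwise we apply Lemma 2 to $B\setminus F$. ∎

It remains to assign the second places. When the other votes are known exactly and all alternatives tie on first places, the spare capacity for second places is a multiple of $m$. So a feasible instance either has none, or has enough to leave every rival with $t_a\ge1$ strictly below its limit.

**Theorem 1.** Manipulation is polynomial-time solvable for the medal rule with any number of manipulators.

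*Proof:* Suppose first that $m<6$ or $n+\ell\ge K$. By Observation 1, the problem is an integer linear program with one variable for each pair of a rival and a position. Kannan [Kan87] decides such a program with $v$ variables in time $v^{O(v)}$ times a polynomial in its encoding length. Here $v<m^2$, so the first factor is $2^{O(m^2\log m)}$, which is polynomial in $n+\ell$.

Now let $m\ge6$ and $n+\ell<K$. Reject if some $p_a$ is negative. If some $p_a$ is positive, that rival satisfies (2) whatever it receives. Exchanging it with the second alternative of each manipulator's vote raises no other rival. So we give it all the second places and apply Lemma 3.

Otherwise all $p_a$ are 0. Every alternative then has the same number of first places in the final election, so $m$ divides $n+\ell$. If $x$ non-manipulators rank $c$ second, then

$$\sum_at_a=(m-1)x-(n-x)=mx-n\equiv\ell\pmod m.\tag{4}$$

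Condition (2) requires $\sigma_a\le t_a$, so we reject if some $t_a$ is negative or $\sum_at_a<\ell$. Two cases remain.

*Case I: $\sum_at_a=\ell$.* Then $\sigma_a=t_a$ is forced for all $a$, and we apply Lemma 3.

*Case II: $\sum_at_a\ge\ell+m$.* Let $E=\{a:t_a\ge1\}$. Since $\sum_{a\in E}(t_a-1)\ge\ell$, we can choose numbers $\sigma_a\in\mathbb N$ with sum $\ell$ such that $\sigma_a<t_a$ on $E$ and $\sigma_a=0$ elsewhere.

This choice loses nothing. In any successful distribution, the members of $E$ hold all second places. Redistribute the places held by $E$ among its members so that $a$ has $\sigma_a$ second places and $\ell$ places in total. Every member of $E$ now satisfies (2) strictly in the second coordinate, and the other rivals are unaffected. So Lemma 3 again decides the instance. ∎

### 3.2 Results for DRSM

Uncertainty destroys the congruence (4). The coalition may then be able to keep only some rivals strictly below their limit on second places, and it has to choose which. We encode the following NP-complete problem [GJ79] in this choice.

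**Definition 2 (3-Dimensional Matching).** Given a collection $M$ of triples from $[r]^3$, decide whether $M$ contains $r$ triples no two of which agree in any coordinate.

We have a rival for each triple. At least $r$ of these rivals must tie with $c$ on second places, and the low places that they then need force them to form a matching.

**Theorem 2.** DRSM is NP-complete for the medal rule when the number of manipulators is part of the input. This holds under either of the following restrictions:

- (a) $\delta_i=1$ for every voter $i$;
- (b) $\delta_i=0$ for all voters but one.

*Proof:* Membership in NP was noted in Section 2. Let $M$ be an instance of 3-Dimensional Matching. We may assume that $r\ge2$ and that every value occurs in every coordinate. By listing each triple twice, we may assume that it occurs there at least twice.

*Parameters.* Let $s=|M|-r\ge2$, $W=r^2$, and $\rho=r(r+1)/2$. For a triple $e=(e_1,e_2,e_3)$, let

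$$t_e=W^2(r+1-e_1)+W(r+1-e_2)+(r+1-e_3).$$

Define

$$T=(W^2+W+1)\rho,\qquad \ell=\sum_{e\in M}t_e-s,\qquad d=3r\ell,\qquad m=3d,\qquad J=3r+1.$$

We have $21\le t_e\le T$ and $\sum_et_e\ge2T$. Hence $\ell\ge\frac{20}{21}\sum_et_e$, which gives $\ell\ge T+3\ge66$ and $\ell\ge20(r+s)$. In particular, $d\ge120(r+s)$.

For a collection $S$ of $r$ triples, let $D_i=\rho-\sum_{e\in S}e_i$. Then

$$\sum_{e\in S}t_e-T=W^2D_1+WD_2+D_3,\qquad |D_i|<W.\tag{5}$$

*Rivals.* There are $d+s+1$ *regular* rivals, with the following data.

| Regular rivals | $t_a$ | $b_a$ | demand $\hat g_a$ |
|---|---|---|---|
| $a_e$, for each $e\in M$ | $t_e$ | $0$ | $f_{e_1}+f_{r+e_2}+f_{2r+e_3}$ |
| $\ell-1$ *blockers* for each $j\in[3r]$ | $0$ | $0$ | $f_j$ |
| $2r$ *fillers* | $0$ | $0$ | $\mathbf 0$ |
| one *regulator* | $0$ | $\ell-T$ | $\mathbf 0$ |

The blockers and fillers together number $d-r$. The remaining $2d-s-2\ge d$ rivals are *dummies*. At the end of the proof we construct votes, with $n+\ell<K$, whose allowances have the following properties.

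- **(A1)** A regular rival has $p_a=0$ and the values $t_a,b_a$ from the table. Its vector $g_a$ agrees with $\hat g_a$ on levels $1,\dots,3r$, and $g_{a,J}=-1$.
- **(A2)** A dummy has $p_a=t_a=0$ and $b_a>\ell$.

By (A1), a regular rival has $y_a\ge_{\rm lex}g_a$ exactly when $y_a$ is lexicographically at least $\hat g_a$ on the first $3r$ levels. We then say that it *meets its demand*. By (A2), a dummy satisfies (2) exactly when it receives no second place. We now show that the two instances are equivalent.

*From a matching to a manipulation.* Let $S$ be a matching. By (5), $\sum_{e\in S}t_e=T$. Give $a_e$ exactly $t_e$ second places if $e\in S$, and $t_e-1$ otherwise. This uses all $\ell$ second places.

At each level $j\le3r$, give one place to each of its $\ell-1$ blockers, and one to the rival $a_e$ with $e\in S$ that demands this level. Distribute the other low places so that the total number of low places is $\ell-t_e\ge3$ for each $a_e$ with $e\in S$, is $\ell$ for each blocker and filler, and is $T$ for the regulator. These numbers sum to $(r\ell-T)+(d-r)\ell+T=d\ell$, as required. Fill the remaining room with middle places.

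The rivals $a_e$ with $e\notin S$ have $\sigma_a<t_a$. Every other regular rival has $\sigma_a=t_a$ and $\tau_a=b_a$, and meets its demand. No dummy has a second place. Thus (2) holds.

*From a manipulation to a matching.* Suppose that (2) holds. We have $\sigma_a\le t_a$ for all $a$, and $\sum_a(t_a-\sigma_a)=s$. So there is a collection $S$ of $r$ triples whose rivals $a_e$ each receive exactly $t_e$ second places. These rivals, the blockers, and the fillers receive no middle places and meet their demands. The regulator receives at least $T$ low places. Counting low places gives

$$\sum_{e\in S}(\ell-t_e)+(d-r)\ell+T\le d\ell.$$

Hence $\sum_{e\in S}t_e\ge T$, and (5) yields

$$(D_1,D_2,D_3)\ge_{\rm lex}(0,0,0).\tag{6}$$

Let *block* $i$ consist of levels $(i-1)r+1,\dots,ir$. Its *claimants* are the $r(\ell-1)$ blockers of these levels and the $r$ rivals $a_e$ with $e\in S$. Each claimant demands exactly one level of the block. We show by induction on $i=1,2,3$ that $D_i=0$, and that the places of block $i$ go to its claimants, one each, at exactly the demanded levels.

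By induction, the bundle of every claimant of block $i$ agrees with its demand on all earlier blocks. To meet its demand, it must hold a place in block $i$ whose level is at most the demanded one. The block has $r\ell$ places and $r\ell$ claimants, so each claimant holds exactly one. Numbering the levels of the block from 1 to $r$ and summing over its places, we get

$$\ell\rho\le(\ell-1)\rho+\sum_{e\in S}e_i.$$

This says $D_i\le0$. By (6) and induction, $D_i\ge0$. So equality holds, and every claimant holds exactly its demanded level. This completes the induction.

Each level $j\le3r$ has $\ell$ places and $\ell-1$ blockers, so exactly one triple of $S$ demands it. Hence $S$ is a matching.

It remains to construct a profile $(\mathcal P_1,\mathcal P_2)$ satisfying (A1) and (A2). We treat restrictions (a) and (b) together.

*The profile $\mathcal P_1$.* It has $u=m+s\le4d$ votes. Under (a), all have radius 1. Under (b), one has radius $s$ and the others have radius 0. Each vote has a *target level*. Each of the levels $1,\dots,3r$ is the target of one vote, and level $J+1$ is the target of all the others.

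In a vote with radius $\delta$ and target $j$, put $c$ at level $j+\delta\le d$. Put the regular rivals in the middle positions $d-s,\dots,2d$, and the dummies everywhere else. Fill the first $\delta+2$ positions of the successive votes by cycling through the dummies. There are at most $3u\le12d$ such positions in total, so each dummy occupies at most 12 of them.

We compute the term that this vote contributes to (1). A regular rival cannot reach the first two positions, and $c$ cannot fall below level $j$. Shifting $c$ to level $j$ leaves the regular rivals in the middle. So the term for a regular rival is $(0,0,-1;-f_j)$.

For a dummy, the third coordinate of the term is at least $-1$. Since $c$ cannot reach the first two positions, the first two coordinates are:

- $(-1,0)$ if the dummy is in the first $\delta+1$ positions;
- $(0,-1)$ if it is in position $\delta+2$;
- $(0,0)$ otherwise.

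Let $\varphi_z$ and $\psi_z$ count the votes of the first and second kind for a dummy $z$. Both are at most 12. Let $\Phi$ and $\Psi$ be their sums over all dummies. Then $\Psi=u$, while $\Phi=2u$ under (a) and $\Phi=u+s$ under (b). Put $\kappa=\ell-1$ under (a) and $\kappa=\ell$ under (b). In both cases,

$$m\kappa=m\ell-\Phi+\Psi+s.\tag{7}$$

*The profile $\mathcal P_2$.* Let $N=(m-1)\ell-\Phi$. Our bounds give $N\ge15d\ge3(u+2\ell)$. We first describe an auxiliary profile $\mathcal Q$ of $N$ votes by its matrix, with a row for each alternative and a column for each position.

- The alternative $c$ is second $\kappa$ times and third $N-\kappa$ times.
- A regular rival $a$ is first $\ell$ times and second $\kappa-t_a$ times. It appears $N-\kappa-u-b_a$ times in one of the positions $4,\dots,2d$, with a different position for each regular rival.
- The remaining $u-\ell+t_a+b_a$ appearances of $a$ are low. This number lies between $J$ and $u$. Of these, $1-\hat g_{a,j}$ are at level $j$ for each $j\le3r$, one is at level $J$, and the rest are at a single level greater than $J$. Since $d+s+1\le2(d-J)$, we can use each such level for at most two regular rivals.
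- A dummy $z$ is first $\ell-\varphi_z$ times and second $\kappa-\psi_z$ times.

All these entries are nonnegative, and the rows of $c$ and the regular rivals sum to $N$. Column 1 sums to $(m-1)\ell-\Phi=N$. By (7), column 2 sums to $m\kappa-(\ell+s)-\Psi=N$. No other column exceeds $N$.

The low columns have total capacity $dN\ge m(u+2\ell)$, and each regular rival uses at most $u$ of it. So we can give each dummy $u+2\ell$ low appearances without overfilling a column. Each dummy row then sums to at most $u+4\ell\le N$. The total deficit of the rows equals that of the columns, so we can complete the dummy rows greedily until all sums are $N$. König's theorem now gives $\mathcal Q$.

Under (b), let $\mathcal P_2=\mathcal Q$, with all radii 0. Under (a), obtain $\mathcal P_2$ by shifting $c$ one position to the left in each vote of $\mathcal Q$, and set all radii to 1.

Under (a), undoing this shift attains the minimum in (1) for every rival. Indeed, let $c$ be in position $i\in\{1,2\}$. Undoing the shift lowers the difference between $c$ and any rival by at least $w_i-w_{i+1}$. A swap of positions $k,k+1$ with $k>i$ lowers it by at most $w_k-w_{k+1}$, which is lexicographically smaller. A swap that raises $c$ does not lower it. So in both cases $\mathcal P_2$ contributes to $\lambda_a$ exactly the total weight of $c$ in $\mathcal Q$ minus that of $a$.

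*The allowances.* For a regular rival $a$, the first three coordinates of $\lambda_a$ are

$$\ell-\ell=0,\qquad \kappa-(\kappa-t_a)=t_a,\qquad (N-\kappa)-(N-\kappa-u-b_a)-u=b_a.$$

The entry $g_{a,j}$ is the number of votes with target $j$ minus the number of appearances of $a$ at level $j$ in $\mathcal Q$. This is $\hat g_{a,j}$ for $j\le3r$, and $-1$ for $j=J$. So (A1) holds.

For a dummy $z$, the first two coordinates are $\ell-(\ell-\varphi_z)-\varphi_z=0$ and $\kappa-(\kappa-\psi_z)-\psi_z=0$. In $\mathcal Q$, it is first at least once and low at least $u+2\ell$ times. Therefore

$$b_z>(N-\kappa)-(N-u-2\ell)-u\ge\ell.$$

So (A2) holds. Finally, the election has $u+N+\ell\le m\ell<K$ votes, and the construction takes polynomial time. ∎

In the Strong Manipulation problem of Dey et al. [DMN18], the other votes are partial orders and $c$ must win in all their extensions. The same construction applies to it.

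**Corollary 1.** Strong Manipulation is NP-hard for the medal rule when the number of manipulators is part of the input, even if all votes but one are complete.

*Proof:* Observation 1 holds with the minima taken over extensions. In construction (b), replace the vote of radius $s$ by a partial vote in which $c$ is at its target level and only the order among the first $s$ dummies is unknown. Each of these dummies gets a term starting with $(-1,0)$. Since $s\ge2$, no dummy gets a term starting with $(0,-1)$. Thus $\Phi=u+s-1$ and $\Psi=u-1$. Equation (7) still holds with $\kappa=\ell$, and the rest of the proof is unchanged. ∎

We end with a result for all scoring rules. One extra alternative can absorb the discrepancy in (4), and this removes any difference in difficulty between the two problems.

**Theorem 3.** Consider any scoring rule and an instance of DRSM with score vector $(\alpha_1,\dots,\alpha_m)$. For any $\alpha_0\ge\alpha_1$, one can construct in polynomial time an equivalent instance of Manipulation with score vector $(\alpha_0,\alpha_1,\dots,\alpha_m)$ and the same number of manipulators.

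*Proof:* Add an alternative $z$. Number the positions $0,\dots,m$, and let $\varepsilon_0,\dots,\varepsilon_m$ be the corresponding unit vectors. For an original rival $a$, let $\succ_{i,a}$ attain the $i$-th minimum in (1), and put

$$v_a=\ell(\varepsilon_0-\varepsilon_1)+\sum_{i=1}^n\big(\varepsilon_{\operatorname{rank}(\succ_{i,a},a)}-\varepsilon_{\operatorname{rank}(\succ_{i,a},c)}\big).$$

Let $v=(n+\ell)(\varepsilon_0-\varepsilon_m)$. Form the matrix whose row is $v$ for $c$, is $v+v_a$ for each original rival $a$, and is $-mv-\sum_av_a$ for $z$. All its row and column sums are 0, and its entries have absolute value $O(m(n+\ell))$. Add the same integer of this order to every entry to make them nonnegative. König's theorem turns the result into a profile of polynomial size.

In this profile, the score of $a$ minus that of $c$ is $\ell\alpha_0-\lambda_a$. The score of $z$ minus that of $c$ is at most

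$$\big((m-1)-(m+1)\big)(n+\ell)(\alpha_0-\alpha_m)\le0.$$

So we may assume that every manipulator ranks $c$ first and $z$ second. The original rivals then share the places worth $\alpha_2,\dots,\alpha_m$, and $c$ wins exactly when each $a$ receives at most $\lambda_a$ points. The instances are equivalent by Observation 1. ∎

**Corollary 2.**

1. If the number of distinct coefficients of a scoring rule is bounded independently of $m$, then DRSM is in P for any number of manipulators.
2. Suppose that, for all large $m$, the vector for $m+1$ alternatives is the vector for $m$ alternatives with a coefficient added at the top, as for Borda and $k$-veto. Then DRSM and Manipulation are polynomial-time equivalent, both for each fixed number of manipulators and when that number is part of the input.
3. Consider the rule whose vector for $m+1$ alternatives is the medal vector for $m$ alternatives with its top coefficient repeated. Both problems are NP-complete for this rule when the number of manipulators is part of the input.

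*Proof:* Manipulation is in P for every polynomial-time computable scoring rule with a bounded number of distinct coefficients, whether or not it is pure [HS16, Theorem 2.1 and the remark preceding it]. Theorem 3 with $\alpha_0=\alpha_1$ therefore gives part 1. Part 2 follows from Theorem 3, since DRSM contains Manipulation and is in P for each fixed $m$ [AD19, Theorem 14]. Part 3 follows from Theorems 2 and 3. ∎

## 4 Discussion and Future Work

The $k$-approval result of Anand and Dey extends to all scoring rules with a bounded number of distinct coefficients. Unless P = NP, it does not extend to all scoring rules that are easy to manipulate with complete information. One swap per vote, or a single uncertain voter, is enough to make the medal rule hard.

The separation also holds when $c$ must be the unique winner. In Theorem 1, we make the score constraints strict, which in (2) means adding 1 to the last coordinate of each $g_a$. In Theorem 2, the distribution built from a matching already satisfies (2) strictly, because $g_{a,J}=-1$ for regular rivals and $b_a>\ell$ for dummies.

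Our example needs a growing coalition. For fixed $\ell$, DRSM for the medal rule is in P. One tries the at most $m^\ell$ assignments of second places and applies Lemma 3, or uses the integer program when $m<6$ or $n+\ell\ge K$. We leave open whether some other scoring rule separates the two problems for a fixed number of manipulators. We also leave open whether a separating rule can be pure or have polynomially bounded coefficients. By Theorem 3, classical manipulation of any separating rule must cease to be polynomial-time solvable when its top coefficient is repeated.

## References

- [AD19] A. Anand and P. Dey. Distance restricted manipulation in voting. arXiv:1909.03162, 2019.
- [BNW11] N. Betzler, R. Niedermeier, and G. J. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. *IJCAI*, 2011.
- [BRR11] D. Baumeister, M. Roos, and J. Rothe. Computational complexity of two variants of the possible winner problem. *AAMAS*, 2011.
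- [BTT89] J. J. Bartholdi III, C. A. Tovey, and M. A. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 1989.
- [CGJ87] E. G. Coffman Jr., M. R. Garey, and D. S. Johnson. Bin packing with divisible item sizes. *Journal of Complexity* 3, 1987.
- [DKNW11] J. Davies, G. Katsirelos, N. Narodytska, and T. Walsh. Complexity of and algorithms for Borda manipulation. *AAAI*, 2011.
- [DMN18] P. Dey, N. Misra, and Y. Narahari. Complexity of manipulation with partial information in voting. *Theoretical Computer Science* 726, 2018. arXiv:1604.04359.
- [GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- [HS16] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.
- [Kan87] R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research* 12, 1987.
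- [KIN19] A. Y. Kondratev, E. Ianovski, and A. S. Nesterov. How should we score athletes and candidates: geometric scoring rules. arXiv:1907.05082, 2019.
- [Kön16] D. König. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen* 77, 1916.
- [Smi73] J. H. Smith. Aggregation of preferences with variable electorate. *Econometrica* 41, 1973.
- [XCP10] L. Xia, V. Conitzer, and A. D. Procaccia. A scheduling approach to coalitional manipulation. *ACM EC*, 2010.
- [You75] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28, 1975.
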